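# Predefined-Time Consensus With Common Gain Schedules: The Worst-Case Peak Input Is Linear in the Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constants, the control effort required by time-scaled consensus protocols. We consider $N$ scalar second-order agents on a strongly connected weighted digraph with Laplacian $L$, subject to bounded disturbances and to denial-of-service (DoS) blackouts of bounded duration and frequency. Between blackouts, the agents feed back Laplacian position and velocity errors through two common, state-independent gains, plus a bounded term. The governing quantity is the length $\ell=\int_0^\infty\|Le^{-sL}\|_\infty\,ds$ of the Laplacian flow. For every graph and gain schedule, the product of peak commanded acceleration and peak position spread, normalized by a large initial disagreement, is at least $\ell/4$. A ramped gain attains this bound within a factor depending only on the deadline and attack bounds, and reaches consensus no later than the realistic settling time. Our main theorem is that $\ell\le C(N-1)$ for an absolute constant $C$, whatever the edge weights. Together with an explicit graph, this shows that the least normalized peak input of such protocols is $\Theta(N)$ in the worst case. On that graph, the existing constant-gain design needs at least $2^{N-1}$.

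## I. Introduction

Vehicles that must agree on position and velocity before a scheduled maneuver have to do so with finite actuators. A deadline is useful only if the acceleration needed to meet it is available. That acceleration depends on the communication graph, because each agent reacts to its neighbors and cannot see the eventual meeting point.

Time scaling prescribes the consensus time through a gain that diverges at the deadline [1]. The authors in [2] adapted this idea to DoS attacks by adding the time lost to blackouts to the deadline. Gopikannan, Kumar, and Sinha [3] extended that realistic settling time to disturbed second-order agents on leaderless directed networks. They leave the scaling function to the user and identify feasible durations under actuator limits as future work.

Bounded time-varying protocols for leader-following networks were designed in [4]. Among converse results, [5] concerns sensitivity to noise, and [6] bounds the integral of the gain, which its authors distinguish from input effort. The work in [7] shows that second-order consensus with fixed gains can lose stability in large directed networks. These results do not give the least input over all gain schedules.

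That question leads to the length of a consensus trajectory. Length bounds are known for gradient flows in the Euclidean norm [8], and related energy bounds hold for bidirectional averaging [9]. A directed flow can rotate, however. The Dmitriev–Dynkin theorem [10] limits the rotation of each eigenmode, and Yao's theorem [11] limits the growth of a phase-type density at each instant. To our knowledge, no earlier result bounds the total length in the maximum norm linearly in $N$, uniformly over directions and weights.

Our contributions are as follows. First, we prove lower bounds on the peak input for all common, state-independent gain schedules, including every scaling function allowed in [3]. Second, we show that ramping the gain of [3], and restarting it after each blackout, gives a peak input of order $\ell$ with a graph-independent bound on the position spread. Third, we prove that $\ell=O(N)$ on every strongly connected weighted digraph, which is the optimal order. The last proof uses the decomposition of a random walk into a loop-erased path and Poissonian loops [12], [13], the root count of random spanning forests [14], and an integration by parts in the style of Stein's method.

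## II. Background and Problem Formulation

The graph has nodes $\mathcal V=\{1,\dots,N\}$, $N\ge2$, and weights $a_{ij}\ge0$, where $a_{ij}>0$ means that agent $i$ hears agent $j$. Its Laplacian is given by $(Lf)_i=\sum_j a_{ij}(f_i-f_j)$. We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $\operatorname{osc}f=\max_if_i-\min_if_i$.

**Assumption 1.** The graph is strongly connected.

Zero is then a simple eigenvalue of $L$, and the other eigenvalues have positive real parts. For $s\ge0$, the matrix $P_s=e^{-sL}$ is stochastic, so it increases neither $\|f\|$ nor $\operatorname{osc}f$. Define

$$D(s)=\|LP_s\|,\qquad \ell=\int_0^\infty D(s)\,ds. \tag{1}$$

On $[0,\infty)$, the function $D$ is positive, nonincreasing, and exponentially decaying. Since $L\mathbf 1=0$, we have $\|LP_sf\|\le\frac12D(s)\operatorname{osc}f$. Every nonzero eigenvalue $\lambda$ satisfies $D(s)\ge|\lambda e^{-s\lambda}|$, so

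$$\ell\ge|\lambda|/\operatorname{Re}\lambda\ge1. \tag{2}$$

For $B\subseteq\mathcal V$, let $L_B$ be the principal submatrix on $B$. Put $p_B(q)=\det(qI+L_B)$, $p_\emptyset=1$, and $p=p_{\mathcal V}$. A *path* $\pi=(i_0,\dots,i_r)$, $r\ge0$, is a sequence of distinct nodes. Its weight is $a(\pi)=\prod_{l=1}^r a_{i_{l-1}i_l}$.

**Lemma 1 (standard facts).** Each $p_B$ has nonnegative coefficients, and $0\le e^{-sL_B}\le(P_s)_B$ entrywise for $s\ge0$. For $q>0$,

$$[(qI+L)^{-1}]_{ij}=\sum_{\pi:\,i\to j}a(\pi)\,\frac{p_{\mathcal V\setminus\pi}(q)}{p(q)}. \tag{3}$$

*Proof.* Diagonal dominance makes all principal minors of $L$ nonnegative. The entrywise bound follows from the exponential series of $cI-L$, which is nonnegative for large $c$. Formula (3) is Cramer's rule, with the terms of the cofactor grouped by their path from $i$ to $j$. ∎

As in [3], the scalar agents obey $\dot x_i=v_i$ and $\dot v_i=f_i+b_iu_i+d_i$, where $f_i$ and $b_i\ne0$ are known and $|d_i|\le\bar d$. We measure effort by the commanded acceleration $w_i=f_i+b_iu_i$, so that $\dot v=w+d$. An attack disables all links and is detected by all agents.

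**Assumption 2.** For constants $\nu_1,\nu_3>1$ and $\nu_2,\nu_4\ge0$, the attacks in $[0,t]$ last at most $t/\nu_1+\nu_2$ in total, and their number is at most $t/\nu_3+\nu_4$.

Given $t_c>0$, the realistic settling time $t_c^F$ is the first instant at which the attack-free time reaches $t_c$ [2], [3]. Hence $t_c^F\le\bar T:=\nu_1(t_c+\nu_2)/(\nu_1-1)$, and at most $M:=\lfloor\bar T/\nu_3+\nu_4\rfloor$ attacks start before $t_c^F$.

**Definition 1.** A *scheduled protocol* has the form

$$w=\begin{cases}-\alpha(t)Lv-\beta(t)Lx+\varrho,&\text{between attacks},\\ -k_vv+\varrho,&\text{during attacks}.\end{cases} \tag{4}$$

Here $k_v\ge0$, and $\varrho$ is any causal term with $\|\varrho\|\le\eta$ for which solutions exist. The real scalars $\alpha,\beta$ may depend on the graph and on past attacks, but not on the states. They are locally integrable on $[0,T)$, where the terminal time $T\le t_c^F$ is determined by the attack history.

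The protocol of [3] is the case $\alpha=k\gamma$, $\beta=k\gamma^2$, $T=t_c^F$, with a relay as $\varrho$.

**Definition 2.** Let $\Delta=\operatorname{osc}x(0)+t_c\operatorname{osc}v(0)$. A scheduled protocol has *input gain* $U$ and *spread gain* $X$ if there is a constant $C_0$ with the following property. For all initial states, disturbances, and admissible attacks, $\operatorname{osc}x$ and $\operatorname{osc}v$ tend to zero as $t\uparrow T$, and

$$\operatorname{osc}x(t)\le X\Delta+C_0,\qquad \|w(t)\|\le U\Delta/t_c^2+C_0.$$

The first bound is required on $[0,T)$, and the second at almost every attack-free time in $[0,T)$.

**Problem.** Find the smallest achievable gains on a given graph, and the worst case of the smallest input gain over all graphs with $N$ nodes.

## III. Main Results

We begin with the lower bounds. They use only the history with no attacks and no disturbances.

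Let $\mathcal H_N$ be the undirected graph with $a_{ij}=\omega_{\max(i,j)}$ for $i\ne j$, where $\omega_N=2^{-N}/N$ and $\omega_m=\omega_{m+1}+2^{-m-1}/m$. For $2\le m\le N$, consider the vector with $m-1$ ones, followed by $1-m$, followed by zeros. It is an eigenvector with eigenvalue

$$\lambda_m=m\omega_m+\sum_{l>m}\omega_l=2^{-m}.$$

**Theorem 1.** *Suppose a scheduled protocol has gains $U$ and $X$.*

1. *On every graph satisfying Assumption 1, $UX\ge\ell/4$ and $U\ge\sqrt\ell/2$.*
2. *On $\mathcal H_N$, $U\ge(N-1)/23$.*

*Proof.* Rescale time so that $t_c=1$. With no attacks, $T\le1$. Multiply an initial state by an integer $K$, divide the solution by $K$, and let $K\to\infty$. Since $\varrho/K\to0$, the rescaled solutions converge on compact subsets of $[0,T)$ to the solution of

$$\ddot x=-\alpha L\dot x-\beta Lx. \tag{5}$$

Thus solutions of (5) satisfy $\|\ddot x\|\le U\Delta$ and $\operatorname{osc}x\le X\Delta$. By linearity and density, one exceptional null set of times serves all initial states.

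Before the limit is taken, relative accelerations are at most $2(UK\Delta+C_0)$. Integrating backward from consensus at $T$ and passing to the limit gives

$$\operatorname{osc}\dot x\le2U\Delta(T-t),\qquad \operatorname{osc}x\le U\Delta(T-t)^2. \tag{6}$$

In particular, $\operatorname{osc}x\le X_0\Delta$ with $X_0=\min\{X,U\}$.

Write $x(t)=Y_0(t)x(0)+Y_1(t)\dot x(0)$. The matrices $Y_0,Y_1$ and their derivatives lie in the commutative algebra generated by $L$. Their Wronskian $W=Y_0\dot Y_1-Y_1\dot Y_0$ therefore satisfies

$$\dot W=\ddot Y_1Y_0-\ddot Y_0Y_1=-\alpha LW.$$

Hence $W=e^{-A(t)L}$, where $A(t)=\int_0^t\alpha$. By (6), $\operatorname{osc}(Wf)\to0$ for every $f$. Applying this to a nonconstant eigenvector shows that $A(t)\to+\infty$ as $t\uparrow T$.

If $\|f\|\le1$, then $Y_0f$ and $Y_1f$ have oscillation at most $2X_0$. It follows that $\|\dot Wf\|\le4UX_0$, that is, $|\alpha|D(A)\le4UX_0$. Integration over $[0,T)$ gives $\ell\le4UX_0$, which proves part 1.

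For part 2, choose an eigenvector $\phi$ for $\lambda_m$ with $\operatorname{osc}\phi=1$, so that $\|\phi\|\ge1/2$. Solutions $x=y(t)\phi$ of (5) satisfy

$$\ddot y=-\lambda_m(\alpha\dot y+\beta y),\qquad |\ddot y|\le2U\big(|y(0)|+|\dot y(0)|\big).$$

Put $\rho=\max\{|\alpha|,|\beta|\}$ and $R(t)=\int_0^t\rho$. Grönwall's inequality, applied backward in time, gives

$$|y(0)|+|\dot y(0)|\le e^{1+\lambda_mR(t)}\big(|y(t)|+|\dot y(t)|\big).$$

Choosing $(y(t),\dot y(t))=(1,0)$ or $(0,1)$ yields $\rho\,\lambda_me^{-\lambda_mR}\le2eU$ for every $m$. Since $R\ge A\to\infty$, we obtain

$$2eU\ge\int_0^\infty\max_m\lambda_me^{-\lambda_mR}\,dR\ge\sum_{m=2}^N\int_{2^{m-1}}^{2^m}\lambda_me^{-\lambda_mR}\,dR=(N-1)(e^{-1/2}-e^{-1}).$$

This implies $U\ge(N-1)/23$. ∎

To match part 1, we raise the gain only as fast as the flow slows down. Define

$$\tilde D(s)=\int_0^1\omega D(\omega s)\,d\omega=s^{-2}\int_0^suD(u)\,du.$$

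This function is positive and nonincreasing, and $s^2\tilde D(s)$ is nondecreasing. Directly from the definition,

$$\int_0^\infty\tilde D=\ell,\quad D(s)\le2\tilde D(s),\quad D(s/2)\le8\tilde D(s),\quad \tilde D(s/2)\le4\tilde D(s). \tag{7}$$

Let $\bar s=\int_0^\infty\sup_{\operatorname{osc}f\le1}\operatorname{osc}(P_sf)\,ds$, which is finite. Define the ramp $g(\tau)$ by

$$G'(\tau)=g(\tau)=\min\{20\bar s,\ 10\ell/\tilde D(G(\tau))\},\qquad G(0)=0. \tag{8}$$

The ramp is nondecreasing and equals $20\bar s$ for $\tau\ge1/10$. Otherwise, (8) would give $\int_0^{G(1/10)}\tilde D=\ell$, which contradicts (7) and the positivity of $\tilde D$.

Set $h=t_c/(M+1)$. Start a *run* at time $t_0=0$, and again whenever communication is restored at a time $t_0$. During a run, apply

$$w=-\tfrac13g(\tau)\,\gamma L(v+\gamma x)+\varrho,\qquad r=t_0+h-t,\quad\gamma=\frac3r,\quad\tau=\ln\frac hr. \tag{9}$$

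This is the attack-free law of [3] with $c=3$ and a ramped gain $k=g/3$. Let $T$ be the end of the first run that lasts for time $h$.

**Theorem 2.** *Under Assumptions 1 and 2, for any $k_v,\eta,\bar d\ge0$, protocol (9) with the blackout law in (4) has gains*

$$U=C_1\ell,\qquad X=C_1,\qquad\text{with } C_0=C_1\ell(\eta+\bar d).$$

*The constant $C_1$ depends only on $t_c,\nu_1,\dots,\nu_4$. If $M=0$, one may take $U=1020\,\ell$ and $X=17$.*

*Proof.* Consider one run. Put $y=x/r^2$ and $z=(v+\gamma x)/r$. With primes denoting derivatives in $\tau$,

$$y'=z-y,\qquad z'=-gLz+\psi,\qquad \psi=4z-6y+\varrho+d.$$

The commanded acceleration is $w=-gLz+\varrho$. Define

$$F(\tau)=\sup_{[0,\tau]}\max\{\operatorname{osc}y,\operatorname{osc}z\}+\frac{\eta+\bar d}5.$$

Then $\operatorname{osc}\psi\le10F$. With $\Delta_h=\operatorname{osc}x+h\operatorname{osc}v$, we also have

$$F(0)\le3\Delta_h(t_0)/h^2+(\eta+\bar d)/5.$$

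The first equation gives $\operatorname{osc}y(\tau)\le\max\{\operatorname{osc}y(0),\sup_{[0,\tau]}\operatorname{osc}z\}$. The second gives

$$z(\tau)=P_{G(\tau)}z(0)+\int_0^\tau P_{G(\tau)-G(s)}\psi(s)\,ds. \tag{10}$$

Hence $F(\tau)\le F(0)+10\int_0^\tau F$, so $F(1/10)\le eF(0)$. Restarting (10) at $\tau=1/10$, where $g=20\bar s$, gives $F(\tau)\le F(1/10)+F(\tau)/2$. Thus $F\le2eF(0)$ throughout the run, and

$$\operatorname{osc}x\le2eF(0)r^2,\qquad\operatorname{osc}v\le8eF(0)r. \tag{11}$$

An uninterrupted run therefore ends in consensus.

To bound the input, note from (7) and (8) that $gD(G)\le20\ell$ and $gD(G/2)\le80\ell$. We claim that

$$\int_0^\tau g(\tau)D\big(G(\tau)-G(s)\big)\,ds\le12\ell. \tag{12}$$

The times with $s\le1/10$ and $G(s)\le G(\tau)/2$ contribute at most $8\ell$. At all other times, $g(\tau)\le4g(s)$, either because the ramp is constant or by (7). These times contribute at most $4\int_0^\infty D=4\ell$, which proves (12).

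Apply $g(\tau)L$ to (10), and use (12) with $\operatorname{osc}\psi\le55F(0)$. This gives

$$\|w\|\le340\,\ell F(0)+\eta. \tag{13}$$

Equations (11) and (13) prove the claim for $M=0$.

In general, the attack-free time $t_c$ before $t_c^F$ is divided among at most $M+1$ intervals. One of them has length at least $h$, so $T\le t_c^F$. By (11), a run multiplies $\Delta_h$ by at most $82$. A blackout multiplies it by at most $1+\bar T/h$. Each also adds at most a graph-independent multiple of $\eta+\bar d$. Iterating at most $M$ times and applying (11), (13), and $\ell\ge1$ completes the proof. ∎

**Remark 1.** The blackout input also has a graph-independent bound. If $\xi$ is the probability vector with $\xi^\top L=0$, then $|\xi^\top v|\le\|v(0)\|+(\eta+\bar d)\bar T$ and $\|v\|\le|\xi^\top v|+\operatorname{osc}v$.

**Remark 2.** Theorem 2 reaches consensus at a time $T\le t_c^F$, whereas [3] takes its limits at $t_c^F$. If $\eta=\bar d=0$, setting $\alpha=\beta=0$ after $T$ preserves consensus. With disturbances, we do not claim that consensus survives later blackouts.

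It remains to bound $\ell$, although the weights may create arbitrarily many orders of magnitude between time scales. We charge each time scale to a density whose total mass is $N-1$. Define

$$\kappa_B(q)=\frac{qp_B'(q)}{p_B(q)}=q\int_0^\infty e^{-qs}\operatorname{tr}e^{-sL_B}\,ds,\qquad\Psi=\kappa_{\mathcal V}'. \tag{14}$$

By Lemma 1, $\kappa_B(q)$ is the mean of an integer random variable whose probabilities are proportional to the terms of $p_B(q)$. Its variance is $q\kappa_B'(q)$. Consequently,

$$\kappa_B'\ge0,\qquad\int_0^\infty\Psi(q)\,dq=\kappa_{\mathcal V}(\infty)-\kappa_{\mathcal V}(0^+)=N-1. \tag{15}$$

The next lemma will be used when $tD(t)$ is bounded.

**Lemma 2.** *For all $t,q>0$, $D(2t)\le2\Psi(q)\,(q+D(t))^2$.*

*Proof.* Write $p(q)=\sum_kc_kq^k$, and let $K$ take the value $k$ with probability $c_kq^k/p(q)$. By (3), the matrix $S_q=q(qI+L)^{-1}$ has entries $\sum_kc_k(i,j)q^k/p(q)$ with $c_k(i,j)\ge0$. Since $S_q\mathbf1=\mathbf1$, we have $\sum_jc_k(i,j)=c_k$.

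Let $K'$ be an independent copy of $K$. Differentiating and using integrality gives

$$\|q\,\partial_qS_q\|\le\mathbb E|K-\mathbb EK|\le\mathbb E|K-K'|\le\mathbb E(K-K')^2=2q\Psi(q).$$

Since $\partial_qS_q=L(qI+L)^{-2}$, the identity $LP_{2t}=(\partial_qS_q)\,[(qI+L)P_t]^2$ proves the lemma. ∎

When $tD(t)$ is large, the square in Lemma 2 loses too much. The following estimate replaces it.

**Lemma 3.** *Let $t>0$, let $n\ge1$ be an integer, and put $q=n/t$. If $\theta\ge2q$ and $\Psi(\theta)\le1/(4q)$, then*

$$D(5t)\le\sqrt{\frac{8\theta}t}+\frac{4tD(t)^2+8D(t)}n. \tag{16}$$

*Proof.* Fix a node $i$ and a vector $f$ with $\|f\|\le1$. Write $D=D(t)$.

*Step 1: randomize the time.* Let $\sigma$ have the gamma distribution with shape $n$ and rate $q$. Its mean is $t$ and its variance is $t^2/n$. Given $\sigma=s$, draw a node $J$ with probabilities $(P_s)_{ij}$.

Define $\varphi$ by $\varphi(0)=0$, with $\varphi'=1$ on $[0,2t]$, $\varphi'$ decreasing linearly to zero on $[2t,4t]$, and $\varphi'=0$ afterward. Then $\varphi\le3t$. The vector function $\Phi(s)=P_{5t-\varphi(s)}f$ satisfies

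$$\|\Phi\|\le1,\qquad\|\Phi'\|\le D,\qquad\operatorname{Lip}(\Phi')\le H:=D^2+\frac D{2t}.$$

For $s\le2t$, we have $P_s\Phi'(s)=LP_{5t}f$. Chebyshev's inequality gives $\Pr(\sigma>2t)\le1/n$. Therefore

$$\big|(LP_{5t}f)_i-\mathbb E\,\Phi_J'(\sigma)\big|\le2D/n. \tag{17}$$

*Step 2: represent $\sigma$ as a Poisson sum.* For a path $\pi$, put

$$E_\pi=\frac{p_{\mathcal V\setminus\pi}}p,\qquad\mu_\pi(s)=\operatorname{tr}P_s-\operatorname{tr}e^{-sL_{\mathcal V\setminus\pi}}.$$

Lemma 1 gives $0\le\mu_\pi\le N$. Integrating the logarithmic derivatives in (14) yields, for $\zeta\ge0$,

$$\frac{E_\pi(q+\zeta)}{E_\pi(q)}=\exp\Big(-\int_0^\infty(1-e^{-\zeta s})\,e^{-qs}\mu_\pi(s)\,\frac{ds}s\Big). \tag{18}$$

On the other hand,

$$\mathbb E\big[e^{-\zeta\sigma};J=j\big]=q^n\big[((q+\zeta)I+L)^{-n}\big]_{ij}.$$

Expand each of the $n$ factors by (3) and apply (18). Uniqueness of Laplace transforms shows that $(\sigma,J)$ can be generated in two stages.

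First, draw a chain of paths $\Pi=(\pi_1,\dots,\pi_n)$ with probability $\prod_lq\,a(\pi_l)E_{\pi_l}(q)$. The first path starts at $i$, and each later path starts where its predecessor ends. Let $J$ be the final node. Second, given $\Pi$, let $\sigma$ be the sum of the points of a Poisson process on $(0,\infty)$ with intensity

$$\Lambda(ds)=e^{-qs}\sum_{l=1}^n\mu_{\pi_l}(s)\,\frac{ds}s.$$

The conditional mean and variance of $\sigma$ are $m_1=\int s\,\Lambda(ds)$ and $m_2=\int s^2\Lambda(ds)$. The law of total variance gives $\operatorname{Var}m_1+\mathbb Em_2=t^2/n$. Since $\mathbb Em_1=t$,

$$\mathbb Em_2\le t^2/n,\qquad\Pr(m_1<t/2)\le4/n. \tag{19}$$

*Step 3: show that the conditional time fluctuates.* Put $\chi(s)=\min\{s,1/\theta\}$ and $Q=\int s\chi(s)\Lambda(ds)$. By (14) and (15), every path satisfies

$$\Psi(\theta)\ge\Psi(\theta)-\kappa'_{\mathcal V\setminus\pi}(\theta)=\int_0^\infty(1-\theta s)e^{-\theta s}\mu_\pi(s)\,ds.$$

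For $u\ge0$ and $b\in[1/2,1]$, we have $(1-u)e^{-bu}\ge1-2\min\{u,1\}$. For $u\le1$, this follows from $e^{-bu}\ge1-u$. For $u>1$, it follows from $(u-1)e^{-u/2}<1$.

Take $u=\theta s$ and $b=1-q/\theta$, and sum over the $n$ paths. The result is

$$m_1-2\theta Q\le n\Psi(\theta)\le t/4.$$

Thus

$$Q\ge\frac t{8\theta}\quad\text{whenever } m_1\ge t/2. \tag{20}$$

*Step 4: integrate by parts.* Condition on $\Pi$, which fixes $J$. Let $Z$ be the sum of $\chi$ over the Poisson points, minus $\int\chi\,d\Lambda$. Then $\mathbb E[Z^2\mid\Pi]=\int\chi^2d\Lambda\le Q$.

The Mecke formula [15, Theorem 4.1] states that a Poisson process $\mathcal N$ with intensity $\Lambda$ satisfies $\mathbb E\sum_{s\in\mathcal N}\Gamma(s,\mathcal N)=\int\mathbb E\,\Gamma(s,\mathcal N+\delta_s)\,\Lambda(ds)$ for integrable $\Gamma$. Here it gives

$$\mathbb E[Z\Phi_J(\sigma)\mid\Pi]=\int\chi(s)\,\mathbb E[\Phi_J(\sigma+s)-\Phi_J(\sigma)\mid\Pi]\,\Lambda(ds).$$

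The left side has absolute value at most $\sqrt Q$. By Taylor's formula, the right side differs from $Q\,\mathbb E[\Phi_J'(\sigma)\mid\Pi]$ by at most

$$\frac H2\int\chi(s)s^2\Lambda(ds)\le\frac{Hm_2}{2\theta}.$$

When $m_1\ge t/2$, (20) therefore implies

$$\big|\mathbb E[\Phi_J'(\sigma)\mid\Pi]\big|\le\sqrt{8\theta/t}+4Hm_2/t.$$

Otherwise, the left side is at most $D$. Averaging with (19) gives

$$|\mathbb E\,\Phi_J'(\sigma)|\le\sqrt{8\theta/t}+(4Ht+4D)/n.$$

Combine this with (17) and maximize over $i$ and $f$ to obtain (16). ∎

**Theorem 3.** *There is an absolute constant $C$ such that every strongly connected weighted digraph on $N$ nodes satisfies*

$$\int_0^\infty\|Le^{-sL}\|\,ds\le C(N-1).$$

*Proof.* For $j\in\mathbb Z$, put $t_j=5^j$, $D_j=D(t_j)$, and $\delta_j=t_jD_j$. The sum $\sum_j\delta_j$ is finite. Monotonicity of $D$ gives $\ell\le4\sum_j\delta_j$ and $\delta_{j+1}\le5\delta_j$.

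Call $j$ *active* if $\delta_{j+1}>\delta_j/2$. Then

$$\sum_j\delta_j=\sum_j\delta_{j+1}\le\frac12\sum_j\delta_j+5\sum_{j\text{ active}}\delta_j,$$

so

$$\ell\le40\sum_{j\text{ active}}\delta_j. \tag{21}$$

We split the active indices at $K_0=2\cdot10^6$.

Suppose first that $j$ is active and $\delta_j<K_0$. For $q\in[1/t_{j+1},1/t_j]$, Lemma 2 gives

$$\delta_j<10t_jD(2t_j)\le20(1+K_0)^2\,\Psi(q)/t_j.$$

Average this inequality over the interval, whose length is $4/(5t_j)$. These intervals do not overlap. By (15), all such indices together contribute at most $25(1+K_0)^2(N-1)$ to the sum in (21).

Now suppose that $j$ is active and $\delta_j\ge K_0$. There are finitely many such indices. Set

$$\theta_j=\frac{t_jD_j^2}{3200},\qquad I_j=[\theta_j/2,\theta_j],\qquad n=\lceil100\delta_j\rceil.$$

Then $q=n/t_j\le101D_j$, and every $\theta\in I_j$ satisfies $\theta\ge\delta_jD_j/6400\ge2q$.

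If $\Psi(\theta)\le1/(4q)$ for some $\theta\in I_j$, Lemma 3 gives $D_{j+1}\le D_j/20+D_j/20$. This means $\delta_{j+1}\le\delta_j/2$, which contradicts activity. Hence

$$\Psi(\theta)>\frac1{404D_j}\qquad\text{for all }\theta\in I_j. \tag{22}$$

The intervals $I_j$ may overlap. Fix $\theta$, and let $j^*$ be the largest of these indices whose interval contains $\theta$. For any other such index $j$, we have $\theta_j\ge\theta_{j^*}/2$. Since $D_j^{-2}=t_j/(3200\theta_j)$,

$$D_j^{-1}\le\sqrt2\;5^{-(j^*-j)/2}D_{j^*}^{-1}.$$

Summing this geometric series and using (22) gives

$$\sum_{j:\,\theta\in I_j}D_j^{-1}\le3D_{j^*}^{-1}\le1212\,\Psi(\theta).$$

Finally, $\delta_j=6400\,|I_j|/D_j$. Integration in $\theta$ shows that these indices contribute at most $6400\cdot1212\,(N-1)$. Substitution of both contributions into (21) proves the theorem, with $C<10^{16}$. ∎

Combining the three theorems solves the problem up to constants.

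**Corollary 1.** *Fix $t_c$ and the constants in Assumption 2. On every strongly connected graph, the infimum over scheduled protocols satisfies*

$$\ell/4\le\inf UX\le C_1^2\,\ell.$$

*Over all strongly connected weighted digraphs $\mathcal G$ on $N$ nodes,*

$$\frac{N-1}{23}\le\sup_{\mathcal G}\ \inf U\le C_1C\,(N-1).$$

**Remark 3.** The lower bounds do not cover agent-specific or state-dependent gains. They also exclude own-velocity feedback between attacks and relays whose amplitude grows with the initial state.

## IV. Examples

The following cases are evaluated analytically.

We first compare with the tuning in [3] on $\mathcal H_N$. For an undirected graph, that tuning requires $c\ge2$ and $k>(1+1/c)/\lambda$, where $\lambda$ is the smallest positive eigenvalue. Hence $k>2^N$. Start the agents at rest along an eigenvector for $\lambda_2=1/4$. Since $\gamma(0)=c/t_c$, the initial acceleration alone forces

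$$U\ge kc^2\lambda_2/2>2^{N-1}.$$

By Theorems 1–3, the optimal input gain on this graph is $\Theta(N)$. Thus the constant gain loses an exponential factor, and no scaling function can remove the remaining linear factor.

Next, consider the directed ring with unit weights. It has the eigenvalue $1-e^{2\pi\mathrm i/N}$, so (2) gives

$$\ell\ge\frac1{\sin(\pi/N)}\ge\frac N\pi.$$

The order in Theorem 3 is therefore attained even with equal weights. On this ring, every scheduled protocol with spread gain $X$ needs $U\ge N/(4\pi X)$.

Finally, connected undirected graphs with unit weights are much cheaper, by a standard interpolation argument. For $\|f\|\le1$, the analytic function $(e^{-zL}f)_i$ is bounded by $\sqrt N$ on $\operatorname{Re}z\ge0$ and by $1$ on the positive real axis. The two-constants theorem bounds it by $N^{|\arg z|/\pi}$. Cauchy's estimate on a disc of radius $s\sin(1/\ln(eN))$ about $s$ then gives $D(s)=O(\ln N)/s$.

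The nonzero eigenvalues of such a graph lie in $[N^{-2},N]$. Hence $D(s)\le2N$ and $D(s)\le N^{3/2}e^{-s/N^2}$. Splitting (1) at $1/N$ and $N^4$ yields $\ell=O(\ln^2N)$. Protocol (9) therefore has input gain $O(\ln^2N)$ on these graphs.

## V. Conclusions

For second-order consensus with common, state-independent gain schedules, the length of the Laplacian flow determines the least product of input gain and spread gain, up to constants depending on the deadline and attack bounds. That length is at most linear in the number of agents for all strongly connected weighted digraphs. A ramped version of the protocol in [3] consequently attains the optimal worst-case input order.

The constant in Theorem 3 is very large, and our bound on $C_1$ grows rapidly with the number of attacks. Neither has been optimized. For an individual graph with unrestricted position spread, our bounds place the least input gain between the orders $\sqrt\ell$ and $\ell$, and its exact order remains open.
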